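# Runaway excitation in networks with delayed local inhibition: a square-root law and the longest loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study threshold-linear rate populations with self-inhibition $K_0<0$ of delay $D>0$, coupled by excitation $K_1$ of delay $\bar D\ge D$. We ask how much excitation the inhibition can contain before some solution diverges. For two populations we prove that, as $K_0\to-\infty$, the onset is asymptotic to $(1+\sqrt{3/2})\,e^{D/2-\bar D}\sqrt{|K_0|/D}$. On any fixed strongly connected network, all solutions stay bounded up to $K_1$ of order $|K_0|^{1/L}$, where $L$ is the length of the longest cycle. This exponent is exact for almost all weights. It is exact for all weights if the network has a Hamiltonian cycle, and divergence then occurs at this order from an open set of initial conditions.

---

Recurrent excitation in cortex is thought to be held in check by local inhibition [1]. The same inhibition, because it acts with a delay, generates fast collective rhythms [2,3]. Battaglia, Brunel and Hansel [4] coupled two such rhythmic populations by long-range excitation. They observed phase locking, then chaos, and finally a *rate instability* in which both activities diverge.

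Here we ask where this last transition lies. The fixed point diverges only when excitation outweighs inhibition, which suggests that the two should scale together. We show that runaway activity sets in much earlier, at a point that depends on the longest loop of the excitatory connections.

We take the rate model of [4] with $N\ge2$ columns:

$$\dot m_i=-m_i+\Big[h+K_0\,m_i(t-D)+K_1\sum_jW_{ij}\,m_j(t-\bar D)\Big]_+ .\tag{1}$$

Throughout, $h>0$, $K_0<0<K_1$ and $\bar D\ge D>0$. The matrix $W$ is nonnegative and irreducible, with zero diagonal and spectral radius $\rho$. Initial conditions are continuous nonnegative histories, with the supremum norm. The *onset* $K_1^*$ is the infimum of the $K_1$ for which some solution is unbounded. Limits are taken at fixed $W$, $D$ and $\bar D$.

The variables $M_i(t)=e^{Dt}m_i(Dt)$ obey

$$\dot M_i=\Big[H(t)-\alpha M_i(t-1)+\beta\sum_jW_{ij}M_j(t-d)\Big]_+,\tag{2}$$

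where

$$\alpha=De^{D}|K_0|,\qquad \beta=De^{\bar D}K_1,\qquad d=\bar D/D\ge1,\qquad H=Dhe^{Dt}.$$

A solution of (1) is bounded exactly when all $M_i/H$ are bounded. We write $\beta^*$ for the onset in these units. The three results below are proved in the supplementary material.

We begin with the two columns of [4], for which $W_{12}=W_{21}=1$.

**(I)** *Let $\kappa=1+\sqrt{3/2}$ and fix $g>0$. If $g<\kappa$ and $\alpha$ is large enough, all solutions are bounded for every $\beta\le g\sqrt\alpha$. If $g>\kappa$ and $\alpha$ is large enough, a nonempty open set of initial conditions gives unbounded solutions at $\beta=g\sqrt\alpha$. Hence*

$$K_1^*\sim\Big(1+\sqrt{3/2}\Big)\,e^{D/2-\bar D}\sqrt{|K_0|/D}\qquad(K_0\to-\infty).\tag{3}$$

Containing twice the excitation therefore takes four times the inhibition. Informally, a column that starts firing is uninhibited for one delay, and amplifies its input by a factor of order $\beta$. It then stays silent until its input exceeds $\alpha$ times its own activity. An echo from the other column has been amplified twice, so it gets through when $\beta^2$ is of order $\alpha$.

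The constant comes from the shape of the bursts. Suppose that a burst ends in a ramp of unit slope and final height $q$, and that the next column reaches threshold a time $\sigma<1/2$ before the delayed ramp ends. The next burst has slope $\beta\sigma$ and height $\beta\sigma(1-\sigma/2)$. Self-similarity requires $q=1-\sigma/2$ and

$$\frac{\alpha}{\beta^2}=\frac{\sigma(2-3\sigma)}{2-\sigma}=10-3(2-\sigma)-\frac{8}{2-\sigma}.\tag{4}$$

The maximum is $10-4\sqrt6=\kappa^{-2}$, reached at $\sigma_*=2-\sqrt{8/3}$. The proof of (I) shows that no other solution, however irregular, diverges earlier.

We now turn to larger networks. Let $L$ be the length of the longest simple directed cycle of $W$.

**(II)** *For every network and every $\alpha>0$, all solutions are bounded if*

$$\rho\beta<\alpha\,(1+\alpha)^{1/L-1}.\tag{5}$$

For two columns with $K_0=-500$ and $D=\bar D=0.1$, as in [4], this gives boundedness for $K_1<66$. The asymptotic formula (3) gives about $150$, whereas the fixed point diverges at $K_1=501$.

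To state a converse, color the columns by $c(i)\in\mathbb Z_L$. Let $W^c$ keep the entries $W_{ij}$ with $c(i)=c(j)+1$ and set the others to zero. Call $c$ *admissible* if the spectral radius $\rho_c$ of $W^c$ is a simple eigenvalue with a strictly positive eigenvector.

**(III)** *If an admissible coloring exists, then*

$$\frac1\rho\le\liminf_{\alpha\to\infty}\frac{\beta^*}{\alpha^{1/L}}\le\limsup_{\alpha\to\infty}\frac{\beta^*}{\alpha^{1/L}}\le\frac{2\,(3/2)^{1/L}}{\rho_c}.\tag{6}$$

*One exists for Lebesgue-almost all positive weights on any strongly connected graph. One exists for all weights if $L=2$, or if no two longest cycles are vertex-disjoint. If $L=N$, then for every sufficiently large fixed $g$ and all large $\alpha$, a nonempty open set of initial conditions gives unbounded solutions at $\beta=g\alpha^{1/N}$.*

Thus a chain of $N$ reciprocally connected columns has $K_1^*\asymp|K_0|^{1/2}$. Closing it into a ring, with a connection of any fixed strength, changes this to $|K_0|^{1/N}$. All-to-all coupling also has exponent $1/N$. By (II) and (III), $K_1^*=O(|K_0|^{1/N})$ holds if and only if the graph has a Hamiltonian cycle. Deciding whether a network has this scaling is therefore NP-complete [5].

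Earlier nondivergence criteria ask that instantaneous local inhibition match the summed excitatory weights [6,7], or rely on global inhibition [8]. Discarding the inhibition, in the spirit of [9], gives only $\rho K_1<1$ here. Our results show that delayed local inhibition does enlarge the safe range without limit, but that the linear matching rule fails for any positive delay with $\bar D\ge D$. The role of loops recalls re-entry in excitable networks [10–12]. There the refractory period is a property of the units. Here it emerges from the couplings, and lasts about $\log\alpha/\log\beta$ synaptic steps.

Several questions remain open. We obtain the exact prefactor only for two columns. When $L<N$, the divergent solution that we construct may be unstable. We have no matching upper bound for the exceptional weights that lack an admissible coloring, and we have not treated $\bar D<D$.

---

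## Supplementary material

***Tracing activity backwards: proof of (II).*** Write

$$I_i(t)=H(t)+\beta\sum_jW_{ij}M_j(t-d),\qquad u_i(t)=I_i(t)-\alpha M_i(t-1).$$

A time shift only multiplies $H$ by a constant. We may therefore assume that (2) holds, and that all $M_i$ and $I_i$ are nondecreasing, on $[-d-2,\infty)$. Call column $i$ *active* at $t\ge0$ if $u_i(t)\ge0$. Since $\dot M_i\le I_i$, an active column satisfies

$$\alpha M_i(t-1)\le I_i(t),\qquad M_i(t)\le(1+1/\alpha)I_i(t).\tag{S1}$$

Fix $\varepsilon\in(0,1)$ and $\xi>0$ with $W\xi=\rho\xi$. Given $(i,t)$, let $t'$ be the last active time of $i$ in $[0,t]$, so that $M_i(t)=M_i(t')$. Stop if there is none, or if $H(t')>\varepsilon I_i(t')$. In either case $M_i(t)\le CH(t)$, with $C$ independent of $t$.

Otherwise, among the $j$ with $W_{ij}>0$, choose one maximizing $M_j(t'-d)/\xi_j$, and repeat from $(j,t'-d)$. By (S1),

$$\frac{M_i(t)}{\xi_i}\le G\,\frac{M_j(t'-d)}{\xi_j},\qquad G=\frac{(1+1/\alpha)\rho\beta}{1-\varepsilon}.$$

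If the number of steps were bounded, $M_i/H$ would be bounded. An unbounded solution therefore has arbitrarily long *chains*. Read forwards, a chain is a walk $i_0\to i_1\to\cdots$ with active times $t_n\le t_{n+1}-d$, such that $M_{i_n}$ is constant on $[t_n,t_{n+1}-d]$ and $H(t_n)\le\varepsilon I_{i_n}(t_n)$. The numbers $x_n=M_{i_n}(t_n)/\xi_{i_n}$ and $y_n=I_{i_n}(t_n)/\xi_{i_n}$ satisfy

$$0<y_{n+1}\le\frac{\rho\beta}{1-\varepsilon}\,x_n,\qquad x_n\le(1+1/\alpha)\,y_n.\tag{S2}$$

The first repetition $i_n=i_{n+l}$ closes a simple cycle, so $l\le L$. Since $t_n\le t_{n+l}-1$, (S1) gives $\alpha x_n\le y_{n+l}$. By (S2), $(1+\alpha)x_n\le G^lx_n$, and so $G^L\ge1+\alpha$. Letting $\varepsilon\to0$ contradicts (5). ∎

***Two columns: boundedness in (I).*** Suppose that unbounded solutions exist along a sequence $\alpha\to\infty$ with $\alpha/\beta^2\ge g^{-2}>\kappa^{-2}$. By (II), $\alpha/\beta^2\le1+1/\alpha$. We may thus assume $\alpha/\beta^2\to r\in(\kappa^{-2},1]$.

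Take chains with $\xi=(1,1)$ and $\varepsilon=1/\alpha$. The columns alternate, so $\alpha x_{n-1}\le y_{n+1}$. Together with (S2), this gives $y_n=O(x_n)$. Let $P_n\le y_n$ be the maximum of $\dot M_{i_n}$ on $[-d-2,t_n]$. Write $M,u$ for the variables of column $i_{n+1}$.

For $t_{n-1}+1\le t\le t_{n+1}$ we have $u(t)\le y_{n+1}-\alpha x_{n-1}$, and this bound is nonnegative. For $t\le t_{n-1}+1$ we have $t-d\le t_n-1$. There (S1) gives $u(t)\le H(t_{n+1})+\beta y_n/\alpha=o(\beta x_n)$. Hence

$$P_{n+1}\le\beta x_n-\alpha x_{n-1}+o(\beta x_n).$$

Next, $\dot u\le Q:=DH(t_{n+1})+\beta P_n$ on $[-2,t_{n+1}]$, and $Q=O(\beta x_n)$. With $t=t_{n+1}-1$ and $\eta=\alpha^{-1/2}$,

$$y_{n+1}/\alpha\ge M(t)\ge\int_{t-\eta}^tu\ge\eta\,\big(u(t)-Q\eta\big).$$

So both $M(t)$ and $u(t)$ are $o(\beta x_n)$. Integrating over $[t,t+1]$ gives

$$x_{n+1}\le\int_0^1\min(\beta P_ns,\,P_{n+1})\,ds+o(\beta x_n).$$

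Put $F_n=x_n/(\beta^nx_0)$ and $S_n=P_n/(\beta^nx_0)$. By (S2), both are at most $1+o(1)$ for each fixed $n\ge1$. Take chains of increasing length and pass to a diagonal subsequence. The limits satisfy, for all $n\ge1$,

$$F_n\ge rF_{n-1}>0,\qquad S_{n+1}\le F_n-rF_{n-1},\qquad F_{n+1}\le\int_0^1\min(S_ns,\,S_{n+1})\,ds.$$

For $n\ge2$ it follows that $F_n\le S_n$, that $\sigma_n=S_{n+1}/S_n$ lies in $(0,1)$, and that $F_{n+1}\le S_{n+1}(1-\sigma_n/2)$. For $n\ge3$ we then have

$$r\le\frac{F_n}{F_{n-1}}\Big(1-\frac{S_{n+1}}{F_n}\Big)\le\frac{F_n}{F_{n-1}}\cdot\frac{2-\sigma_{n-1}-2\sigma_n}{2-\sigma_{n-1}}.$$

Multiply over $3\le n\le p$ and use $F_p\le S_p=S_2\,\sigma_2\cdots\sigma_{p-1}$:

$$r^{p-2}\le\frac{S_2}{F_2}\prod_{n=3}^p\Phi(\sigma_{n-1},\sigma_n),\qquad\Phi(s,s')=\frac{s}{2-s}\,(2-s-2s').$$

The function $\log[s/(2-s)]$ is concave on $(0,1]$, so $\log\Phi$ is concave on the part of the unit square where $\Phi>0$. The averages of the two arguments differ by at most $1/(p-2)$. Jensen's inequality and the limit $p\to\infty$ give $r\le\max_\sigma\Phi(\sigma,\sigma)$. By (4) this maximum is $\kappa^{-2}$, a contradiction. ∎

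***Admissible colorings.*** Every simple cycle of $W^c$ has length divisible by $L$, hence equal to $L$. Consider the colored sets $V$ of columns for which the block $W^c_{VV}$ is irreducible and contains a cycle. A longest cycle provides one. Choose one with the largest spectral radius $\varrho$.

Extend its coloring one column at a time. At each step, give the color $c(j)+1$ to an uncolored column that receives a connection from a colored column $j$. Every column is then reachable from $V$ in $W^c$. By maximality of $\varrho$, the set $V$ is a strong component of $W^c$, so no edge of $W^c$ enters it from its complement $V'$.

Unless a set disjoint from $V$ also attains $\varrho$, the block $W^c_{V'V'}$ has smaller spectral radius. Then $\varrho$ is simple, and the Perron vector $\xi_V$ extends by

$$\xi_{V'}=(\varrho-W^c_{V'V'})^{-1}W^c_{V'V}\,\xi_V>0.$$

A tie requires two disjoint longest cycles. It also requires one of finitely many equalities between two positive spectral radii. These radii are homogeneous of degree one in disjoint sets of weights, so each equality defines a null set.

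Finally, if $L=2$ the graph is bipartite, and the bipartition gives $W^c=W$.

***One step of a wave.*** Fix an admissible coloring, with $W^c\xi=\rho_c\xi$ and $\xi>0$. Set $X_i=M_i/\xi_i$, $\gamma=\rho_c\beta$ and $\alpha=r\gamma^L$, where $r\in(0,1)$ is fixed and $\gamma\to\infty$. Then $\dot X_i=[u_i]_+$, where now

$$u_i=H/\xi_i-\alpha X_i(t-1)+\gamma\sum_j(A_{ij}+B_{ij})X_j(t-d).$$

The matrix $A_{ij}=W^c_{ij}\xi_j/(\rho_c\xi_i)$ is stochastic, and $B\ge0$ collects the remaining connections.

Given a current color $n$, a column of color $n-k$ has *age* $k\in\{0,\dots,L-1\}$. Fix a small $\mu>0$. Call a solution *poised* if, after a time shift and a common rescaling of $X$ and $H$, we have $H(0)\le1$ and the following conditions hold on $[-d,\mu]$.

- Each column of age $k\ge1$ is constant, equal to $\gamma^{-k}F_i$.
- Each column of age $0$ is nondecreasing, with $X_i(\mu)=F_i\le1$ and $X_i(\mu-1)\ge r\mu^2/4$.
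- All $F_i$ lie between $1/2$ and a constant independent of $\gamma$.

Let $J$ be the set of columns of age $L-1$. Provisionally hold all other columns constant after time $\mu$. For $i\in J$, put $Y_i=X_i-\gamma^{1-L}F_i$. Every connection from age $0$ to $J$ belongs to $A$, so on bounded time intervals

$$\frac{u_i(t)}\gamma=\sum_jA_{ij}X_j(t-d)-rF_i+\eta_i(t)+\sum_{j\in J}B_{ij}Y_j(t-d)-\frac\alpha\gamma Y_i(t-1).\tag{S3}$$

Here $\eta_i$ is increasing, and $\eta_i,\dot\eta_i=O(1/\gamma)$. Let $t_i$ be the time at which $i$ starts firing. The last two terms of (S3) vanish until $\min_jt_j+1$.

Suppose that the $t_i$ lie in $[d-1+2\mu,\,d]$ and differ by $o(1)$, as they will below. We check that the columns held constant have negative input up to time $\max_it_i+1+\mu$.

- For $t\le1+\mu$, their excitation is $O(\gamma)$ and their inhibition is at least $r^2\mu^2\gamma^2/4$.
- Afterwards, their inhibition is at least $r\gamma^2/2$. Since $Y_j(t-d)\le2\mu\gamma$, their excitation is at most $C\mu\gamma^2+O(\gamma)$, with $C$ depending only on $A+B$.

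For small $\mu$ the provisional solution is therefore the true one.

We complete the step by moving the time origin to one of the $t_i+1$ and dividing by a factor of order $\gamma$. The columns outside $J$ are constant on the new interval $[-d,\mu]$, and $H(0)$ is multiplied by $O(1/\gamma)$. Consequently, *a solution that is poised after every step is unbounded.*

***Ramp-shaped waves.*** Fix $\sigma\in(0,1/2)$ and put

$$q=1-\sigma/2,\qquad\vartheta=1-\sigma/q,\qquad r=\sigma^{L-1}\vartheta.$$

Take $\mu<\min(\sigma/10,\,1/4-\sigma/2)$. We require the columns of age $0$ to satisfy

$$\big|X_i(t)-F_i+S_i[e_i-t]_+\big|<C_0/\gamma\ \text{ on }[-\tfrac12,\mu],\qquad|\dot X_i-1|<\tfrac12\ \text{ on }[-\tfrac12,-\tfrac\sigma2].\tag{S4}$$

The *data* are these $S_i$ and $e_i$, together with all the $F_i$. Suppose that they lie within $\delta=\gamma^{-2/3}$ of the reference values $S_i=1$, $e_i=0$, and $F_i=q\sigma^{-k}$ at age $k$.

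We claim that one step produces, for $i\in J$ and in units of $\gamma$, data given up to $O(1/\gamma)$ by

$$\begin{aligned}S_i'&=\sum_jA_{ij}F_j-rF_i=\sum_jA_{ij}S_j(e_j+d-t_i),\qquad e_i'=t_i+1,\\F_i'&=S_i'-\tfrac12\sum_jA_{ij}S_j(e_j+d-t_i)^2.\end{aligned}\tag{S5}$$

To see this, define $S_i'$ by its first expression and set $e_i'=t_i+1$. Let $\gamma F_i'$ be the true final value of $X_i$. On $[d-\frac12,\,\min_jt_j+1]$, (S3) and (S4) give

$$u_i(t)/\gamma=S_i'-\sum_jA_{ij}S_j[e_j+d-t]_++O(1/\gamma).\tag{S6}$$

This is negative at $d-\frac12$, and $u_i$ is smaller at earlier times. Hence $t_i=d-\sigma+O(\delta)$, and the second expression for $S_i'$ holds up to $O(1/\gamma)$. The derivative bound in (S4) gives

$$\gamma s^2/4\le Y_i(t_i+s)\le\gamma s^2\qquad(0\le s\le\sigma/4).$$

For $t\ge d+\mu$, the first two terms of (S3) sum exactly to $S_i'$. Write $t=t_i+1+s$ with $s\le2\mu$. The $B$ term vanishes for $s<-C\delta$ and is at most $C\gamma([s]_++\delta)^2$. Its integral over $s\le0$ is thus $O(\gamma\delta^3)=O(1/\gamma)$. For $s\ge0$ the inhibition gives

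$$u_i/\gamma\le S_i'+o(1)-\alpha s^2/8.$$

Since $\alpha\ge r\gamma^2$, firing stops at $s=O(1/\gamma)$ and does not resume during the step.

It follows that $X_i/\gamma=F_i'-S_i'[e_i'-t]_++O(1/\gamma)$ for $t\ge d+\mu$. For large $\gamma$, the constant in this last error is independent of $C_0$. Integrating (S6) gives the formula for $F_i'$, and the claim is proved.

Normalize so that one chosen column of each color has $S_i=1$ and $e_i=0$ when its age is $0$. Because $d+\mu<t_i+\frac12$, the solution is again poised and satisfies (S4), provided $C_0$ was fixed large enough. The normalized map (S5) is smooth and sends reference data to reference data. Let $T$ be the derivative there of $L$ successive steps.

***Hyperbolicity.*** We show that $T$ has no eigenvalue on the unit circle, except for finitely many $\sigma$. Let $a_n$ and $b_n$ be the relative perturbations of $S$ and $F$ for the columns firing at step $n$, and let $w_n$ be the perturbation of $e$. Linearizing (S5) before normalization gives

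$$\sigma a_{n+1}=q\,(Ab_n-\vartheta b_{n+1-L}),\qquad qb_{n+1}=(1-\sigma)a_{n+1}+\tfrac\sigma2Aa_n,$$

$$(w+\sigma a)_{n+1}=A\,(w+\sigma a)_n.$$

Let these vectors have a component for every column. This superposes $L$ decoupled copies of the true linearization, one for each initial color. Triangularizing $A$ shows that the multipliers are the eigenvalues $\nu$ of $A$ and the roots of

$$\chi_\nu(z)=\sigma z^{L+1}-\big((1-\sigma)z+\sigma\nu/2\big)\big(\nu z^{L-1}-\vartheta\big).$$

By admissibility, $A$ has a single closed class, and its period is $L$. The eigenvalues of $A$ on the unit circle are therefore the $L$th roots of unity, each simple. For these, $\chi_\nu(\nu z)=\nu\chi_1(z)$, and $\chi_1(1)=0$.

Now consider $\chi_\nu$ with $|\nu|<1$, or $\chi_1/(z-1)$. The product $\prod(1-z\bar z')$ over all ordered pairs of roots is a rational function of $\sigma$. It vanishes whenever a root lies on the unit circle. We check that it is nonzero for small $\sigma$.

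If $\nu=0$, one root is zero and the others are large. Otherwise, one root is asymptotic to $-\sigma\nu/2$ and one to $\nu/\sigma$, and for this pair $z\bar z'\to-|\nu|^2/2$. The remaining roots tend to solutions of $\nu z^{L-1}=1$.

- If $|\nu|<1$, they all lie outside the circle.
- If $\nu=1$, they tend to roots of unity $\omega\ne1$ and satisfy $z^{L-1}=1-\sigma(1-\omega)+O(\sigma^2)$. They all lie inside the circle.

In each case no factor vanishes. So, outside a finite set of $\sigma$, exactly $2L$ multipliers lie on the circle, counted with multiplicity. Each of the $L$ copies has two from scaling and time translation. Normalization removes precisely these, so $T$ is hyperbolic.

***Proof of (6).*** The lower bound is (II). For the upper bound, take $\sigma$ with $T$ hyperbolic. Write the deviation from the reference data as $(p,v)$ in unstable and stable coordinates. Choose norms in which $T$ strictly expands $p$ and strictly contracts $v$.

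On the box $|p|,|v|\le\delta_1=\gamma^{-3/4}$, the next $L$ steps stay within $\delta$ of the reference data. They act as $T$ up to an error $O(\delta_1^2+1/\gamma)=o(\delta_1)$. So the bound $|v|\le\delta_1$ is preserved, and $|p|=\delta_1$ is followed by $|p|>\delta_1$. If $T$ has no unstable direction, the box is trapping.

Otherwise we use the standard degree argument for covering relations (cf. [13]). Realize the data $(p,0)$ by the poised history with

$$X_i=\max\big(r\mu^2/4,\ F_i-S_i[e_i-t]_+\big)$$

at age $0$. Let $p_n(p)$ be the unstable coordinate after $nL$ steps. It is continuous where defined, because each firing time is the zero of a strictly increasing input.

Put $\Omega_n=\{p:|p_j(p)|<\delta_1\text{ for }0\le j\le n\}$. On $\partial\Omega_n$ we have $|p_n|=\delta_1$, so the straight homotopy from $p_{n+1}$ to $Tp_n$ has no zero there. By excision and homotopy invariance,

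$$\deg(p_{n+1},\Omega_{n+1},0)=\deg(p_{n+1},\Omega_n,0)=\pm\deg(p_n,\Omega_n,0)=\pm1.$$

The nested compact sets $\overline{\Omega_n}$ are therefore nonempty. A common point gives a solution that is poised forever.

Thus $\beta^*\le(\alpha/r)^{1/L}/\rho_c$ for large $\alpha$. As $\sigma\to1/2$, we have $r\to2^{1-L}/3$, which gives (6). ∎

***Two columns: divergence for $\kappa<g<\sqrt6$.*** Here $r=g^{-2}$ equals (4) for some $\sigma\in(\sigma_*,1/2)$. The eigenvalues of $T$ are the squares of the roots of

$$\frac{\chi_1(z)}{\sigma(z-1)}=z^2-(1/\sigma-2)\,z-\vartheta/2.$$

One root lies in $(-1,0)$. The other is positive. It is less than $1$ exactly when $3\sigma^2-12\sigma+4<0$, that is, when $\sigma>\sigma_*$. So the box is trapping.

Start from the reference data and perturb the history slightly in the supremum norm. The inputs $u_i$ change uniformly little during the first step. The silent column has strictly negative input and stays silent, and the strict inequalities (S4) persist. The perturbed solution is thus poised after one step, with data within $O(1/\gamma)$ of the reference values. It remains poised forever.

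***Hamiltonian networks, and two columns with $g\ge\sqrt6$.*** Color the columns along a Hamiltonian cycle. Each age $k$ then has one column, whose constant we call $F_k$, and the $B$ term of (S3) is absent. Since $r=(g\rho_c)^{-L}$, we must treat small $r$ in general and $r\le1/6$ for two columns.

Normalize $F_0=1$, take $\mu<r/4$, and define the recent gains and the threshold by

$$\Lambda_k=F_{k-1}/F_k,\qquad\theta=rF_{L-1}=\frac r{\Lambda_1\cdots\Lambda_{L-1}}.$$

Let $f$ be the activity of the column of age $0$. In place of (S4) we require:

- $f$ is convex on $[-1,0]$, with $\dot f\le F_1$ there;
- $f(-1)\le\gamma^{-1/2}$ and $f(0)\ge1-\gamma^{-1/2}$;
- all $\Lambda_k\le1$, and $\theta\le3/5$.

In particular $\theta\ge r$. These conditions hold initially with all $F_k=1$ and $f(t)=\min(1,[1+t]_+)$.

By (S3), the next column starts firing at $t_i=d-1+\tau$, where $\tau<1$ and $f(\tau-1)=\theta+o(1)$. Convexity gives $\tau\ge\theta-o(1)>2\mu$, and

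$$\frac{u_i(t_i+s)}\gamma\ge\begin{cases}(\theta-o(1))\,s/\tau,&0\le s\le1-\tau,\\[2pt]1-\theta-o(1),&1-\tau\le s\le1.\end{cases}$$

Hence $Y_i(t_i+s)\ge\gamma rs^2/4$, and firing stops within $O(1/\gamma)$ of $t_i+1$. Moreover, $u_i$ increases on $[t_i,t_i+1]$, and $u_i/\gamma\le1-\theta+o(1)$ throughout the step.

Let $\Lambda=X_i(t_i+1+\mu)/\gamma$ be the new gain, so that $\Lambda<1$. Integrating the last display and minimizing over $\tau$,

$$\Lambda+o(1)\ge\frac{\theta(1-\tau)^2}{2\tau}+\tau(1-\theta)\ge\lambda(\theta):=\sqrt{\theta(2-\theta)}-\theta.$$

After division by $\gamma\Lambda$, these facts restore every condition except $\theta\le3/5$, which we now check.

For two columns the new threshold is $r/\Lambda$. If $r\le1/6$, the concave function $\lambda$ exceeds $5r/3$ at both ends of $[r,3/5]$, hence on the whole interval. The new threshold is therefore below $3/5$.

For general $L$, the slope bound on $f$ also gives $\Lambda+o(1)\ge(1-\theta)^2\Lambda_1/2$. Since $\theta\le3/5$, the two estimates imply

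$$\Lambda>\theta/2,\qquad\Lambda>\Lambda_1/13.$$

The gains start at $1$ and never fall by more than a factor of $13$ in one step. So $\Lambda_k\le13^k\Lambda$, and

$$\Lambda>\frac{r}{2\cdot13^{L(L-1)/2}\,\Lambda^{L-1}}.$$

Every gain is thus at least $c_Lr^{1/L}$, where $c_L\in(0,1)$ depends only on $L$. The new threshold is at most $c_L^{1-L}r^{1/L}$, which is below $3/5$ for small $r$.

In both cases the solution is poised forever. After $L$ steps, all the inequalities used in the induction are strict. A solution with a nearby history has nearby firing times, and is silent wherever the unperturbed input is bounded away from zero from below. Its profile is convex because its input increases during the first unit of firing. It therefore satisfies the same conditions after $L$ steps and is also unbounded. This completes the proofs of (I) and (III). ∎
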